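# Surface tension and the shape of distributionally robust TSP districts

Claude

*Autonomous unpublished manuscript*

Wasserstein-robust models of the travelling salesman problem are used to divide a territory among vehicles, with the shapes of the districts imposed in advance. We ask which shapes the robust objective selects when every partition is allowed. We answer this asymptotically for a fixed fleet of $m\ge2$ vehicles, with Beardwood–Halton–Hammersley workloads and $n$ samples from a positive Lipschitz density on the unit square. Suppose the Wasserstein radius satisfies $t_n\to0$ and $t_n/w_n\to\tau$, where $w_n\asymp\sqrt{\log n/n}$ is the exact scale of planar random matching. If $\tau>1/(2m)$, optimal districts converge along subsequences to balanced partitions that minimize *the sum of the square roots of their perimeters*, and we find the exact premium paid for robustness. If $0<\tau<1/(2m)$, the robust optimum falls short of the true one by $n^{-(m\tau)^2+o(1)}$. In the first regime, convex districts can inflate the premium by an arbitrarily large factor, and for large fleets they are suboptimal even under uniform demand.

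## 1 Introduction

The continuous approximation of the travelling salesman problem (TSP) is indifferent to the shape of a district. If demand has density $f$, the workload of a district $D$ is proportional to $\int_D\sqrt f$, so all partitions that equalize these integrals are equally good, however scattered their pieces. Carlsson and Behroozi [11] replace this workload by its worst case over a Wasserstein ball around the data. They then balance the worst cases over power diagrams, whose cells are convex by construction.

In this paper we remove the restriction on shape, and find that the robust objective has a preference of its own. We work on the unit square, with $f$ positive and Lipschitz, $n$ samples, and radii $t_n\to0$ whose ratio to the sampling scale $w_n$ of (1) has a positive, possibly infinite, limit. Let $D$ be a polygon carrying a share $s\in(0,1)$ of the total workload. If that limit exceeds $s/2$, we prove that the worst-case workload of $D$ is

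$$\int_D\sqrt f\;+\;(1+o(1))\sqrt{\Big(\log 2-\frac12\Big)\Big(t_n-\frac s2\,w_n\Big)\operatorname{Per}(D)}\,.$$

Here $\operatorname{Per}(D)$ is the ordinary length of the boundary of $D$ inside the square, with no weighting by $f$. A matching lower bound holds for arbitrary districts, including those fitted to the sample, and this identifies the optimal partitions.

The formula has a simple heuristic reading. An adversary who pushes a collar of width $\delta$ into $D$ pays about $f\delta^2$ per unit of boundary and gains about $\sqrt f\,\delta$. The gain is the square root of the cost, whatever the density. The adversary must also spread out the atoms of the sample inside $D$. It turns out to be best to smooth them only up to distance $n^{-3/8}$, which costs half as much as smoothing them completely.

Section 2 collects preliminaries. Section 3 treats one district, and Section 4 treats optimal partitions and the choice of radius. Section 5 gives two examples in which convex districts are not optimal. The sampling estimates are proved in a supplement.

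### 1.1 Related work

#### 1.1.1 Robust routing and districting

Balanced districts are constructed for a known density in [10], under moment constraints in [12], and under a Wasserstein constraint in [11]. Theorem 5 of [11] proves, without a rate, that the single-vehicle robust value is consistent for a suitable sequence of radii. Liu and Liu [19] bound that value by a multiple of $n^{1/4}\sqrt t$, prove a matching lower bound for dispersed samples and radii up to order $n^{-1/2}$, and derive rules for the areas of zones. At our larger radii that upper bound diverges, while the value converges. We know of no earlier result on the second term or on the optimal shapes.

#### 1.1.2 Robustness and perimeter

Small-radius expansions of robust expectations appear in [6], and the worst-case probability of a set is obtained by moving a collar [8]. Radii too small to cover the true distribution can still give valid bounds on expectations [15]. The closest geometric result is that of Bungert and Stinson [9], who show that adversarial training of a classifier produces a density-weighted perimeter in the limit. Our objective differs in being nonlinear in the distribution: it vanishes at the empirical distribution, so the adversary has to create even its leading term. Our passage from a diffuse energy to a perimeter uses the Modica–Mortola argument [20].

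#### 1.1.3 Random matching

The planar sampling error has order $\sqrt{\log n/n}$ [1]. The existence of its leading constant was established in recent preprints, for the torus in [4] and for the square in [18]. We rely on the latter result, stated as Theorem 3. Bracketing a matching cost between cell problems with free and zero boundary values is an established method [3], and comparisons of boundary conditions also appear in [18].

### 1.2 Notational conventions

Throughout, $\mathcal R=[0,1]^2$ and $f$ is a Lipschitz probability density on $\mathcal R$ with $\min f>0$. We identify densities with measures. The empirical distribution of the first $n$ terms of an i.i.d. sequence from $f$ is $\hat f_n$. We write

$$A(D)=\int_D\sqrt f,\qquad I=A(\mathcal R),\qquad s(D)=\frac{A(D)}I,\qquad h=\frac1{2\sqrt f},\qquad\kappa=\log2-\frac12 .$$

Sets are Borel and are identified up to Lebesgue-null sets. The area of $D$ is $|D|$, and $D_n\to D$ means $|D_n\triangle D|\to0$. The perimeter $\operatorname{Per}(D)$ is the total variation of $\mathbb 1_D$ in the open square. A *polygonal* set is a finite union of convex polygons. Its boundary in the open square consists of segments (*edges*), each with the set on exactly one side. The letter $C$ denotes constants independent of $n$, and logarithms are natural.

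## 2 Preliminaries

**Definition 1.** The Wasserstein distance $\mathcal W(\mu,\nu)$ between probability measures on $\mathcal R$ is the supremum of $\int\phi\,d(\mu-\nu)$ over 1-Lipschitz functions $\phi$.

The following theorem is the reason for calling $A(D)$ a workload.

**Theorem 2** ([7])**.** *There is a constant $\beta$ such that the shortest tour through $N$ independent samples from a compactly supported planar distribution almost surely has length $(\beta\int\sqrt g+o(1))\sqrt N$, where $g$ is the density of its absolutely continuous part.*

**Theorem 3** ([18, Theorem 1.1])**.** *There is a constant $c_*>0$ such that the empirical distribution $\mu_N$ of $N$ independent uniform points in $\mathcal R$ satisfies $\sqrt{N/\log N}\;\mathbf E\,\mathcal W(\mu_N,dx)\to c_*$.*

The reported numerical value is $c_*\approx0.240$. We define

$$w_n=c_*I\sqrt{\frac{\log n}n}\,.\tag{1}$$

**Theorem 4** ([2, Chapter 3]; [5, Lemma 3.1])**.** *Bounded subsets of $BV(\mathcal R)$ are precompact in $L^1$, and total variation is lower semicontinuous in $L^1$. Every partition of $\mathcal R$ into $m$ sets of finite perimeter is a limit of polygonal partitions, with convergence of the perimeter of each set.*

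For $\ell$ a power of $1/2$, divide $\mathcal R$ into square cells $Q$ of side $\ell$. Let $\xi=\xi_\ell$ equal $\hat f_n(Q)/f(Q)-1$ on each $Q$. With suprema over 1-Lipschitz functions, put

$$T_Q=\sup_\phi\int_Q\phi\,d\big(\hat f_n-(1+\xi)f\big),\qquad T^0_Q=\sup_{\phi|_{\partial Q}=0}\int_Q\phi\,d(\hat f_n-f),\qquad\theta(\ell)=\sqrt{\frac{\log(n\ell^2)}{\log n}}\,.$$

**Lemma 5.** *With probability one, for every $\epsilon>0$, the following hold as $n\to\infty$, uniformly over dyadic $\ell\in[n^{-1/2+\epsilon},n^{-\epsilon}]$:*

1. *$\|\xi\|_\infty\le Cw_n/\ell$.*
2. *$|\int\phi\,\xi f|\le Cw_n\log n\int|\nabla\phi|$ for every Lipschitz $\phi$.*
3. *$\sum_Q|T_Q-\theta(\ell)w_ns(Q)|=o(w_n)$, and likewise for $T_Q^0$.*
4. *$\int h\,d(\hat f_n-f)=o(w_n)$ and $\int h\,\xi f=o(w_n)$.*

*Proof.* See Section B of the supplement. □

All arguments in Sections 3–5 are deterministic on this event. In particular, the radii and the sequences of districts may depend on the data.

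## 3 The worst-case workload of a district

From now on, the radii $t_n>0$ satisfy

$$t_n\to0,\qquad t_n/w_n\to\tau\in(0,\infty].\tag{2}$$

Following problem (16) of [11], the worst-case workload of $D$ is

$$V_n(D)=\sup\Big\{\int_D\sqrt{g_\nu}\;:\;\mathcal W(\nu,\hat f_n)\le t_n\Big\},\tag{3}$$

where $\nu$ ranges over probability measures on $\mathcal R$ and $g_\nu$ is the density of the absolutely continuous part of $\nu$. We call $\Pi_n(D)=V_n(D)-A(D)$ the *premium*. It can be negative if the ball does not contain $f$.

**Theorem 6.** *Let $f$ be positive and Lipschitz on the unit square, and assume (2). Let $D$ be polygonal, with $s=s(D)\in(0,1)$. With probability one:*

1. *If $\tau>s/2$, then $\Pi_n(D)=(1+o(1))\sqrt{\kappa\,(t_n-sw_n/2)\operatorname{Per}(D)}$.*
2. *If $\tau<s/2$, then $\Pi_n(D)=-n^{-(\tau/s)^2+o(1)}$.*

The proof occupies the next two subsections.

### 3.1 Structure of the dual of (3)

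For $u\ge0$, with the convention $1/0=\infty$, define

$$F_D(u)=\int u\,d\hat f_n+\int_D\frac1{4u}-A(D).$$

The next lemma is a version of the duality in [11], written with arbitrary Lipschitz functions.

**Lemma 7.** *$\Pi_n(D)$ is the infimum of $\lambda t_n+F_D(u)$ over $\lambda\ge0$ and $\lambda$-Lipschitz $u\ge0$.*

*Proof.* We have $\sqrt g\le ug+1/(4u)$, and $\int u\,d\nu\le\int u\,d\hat f_n+\lambda t_n$ for feasible $\nu$. Thus $\Pi_n(D)$ is at most the infimum.

For the converse, we first note that

$$\int_D\sqrt{g_\nu}=\inf_{\psi\in C(\mathcal R),\ \psi>0}\Big\{\int\psi\,d\nu+\int_D\frac1{4\psi}\Big\}.$$

To see this, let $\psi=1/k$ outside $D$ and on a null set carrying the singular part of $\nu$. Elsewhere let $\psi$ be $1/(2\sqrt{g_\nu})$ truncated to $[1/k,k]$. The bracket is then at most $\int_D\sqrt{g_\nu}+2/k$, and $\psi$ can be approximated in $L^1(\nu+dx)$ by continuous functions with the same bounds.

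The ball is convex and weakly compact, so Sion's minimax theorem exchanges this infimum with the supremum over $\nu$. By [8, 16], the supremum of $\int\psi\,d\nu$ over the ball is $\inf_{\lambda\ge0}\{\lambda t_n+\int u_\lambda\,d\hat f_n\}$, where $u_\lambda(x)=\max_y\{\psi(y)-\lambda|x-y|\}$. Since $u_\lambda$ is $\lambda$-Lipschitz and $u_\lambda\ge\psi$, the converse follows. □

Given $D$ and $u$, set

$$v=\frac uh,\qquad\Phi=\begin{cases}(1-v)^2/v&\text{on }D,\\ v&\text{off }D,\end{cases}\qquad E(B)=\frac12\int_B\Phi\sqrt f .$$

Direct substitution gives

$$F_D(u)=E(\mathcal R)+\int u\,d(\hat f_n-f).\tag{4}$$

The energy $E$ pushes $v$ to $1$ on $D$ and to $0$ elsewhere, while the Lipschitz constraint forces a transition layer. We have $\Phi\ge\omega(v)$, where $\omega(v)=\min\{v,(1-v)^2/v\}$. The two branches cross at $v=1/2$, and

$$\int_0^1\omega=\frac18+\Big(\log2-\frac58\Big)=\kappa .$$

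The next two lemmas show that the sampling term in (4) is governed by

$$\sigma(\lambda)=\Big(\frac12-\frac{\log\lambda}{\log n}\Big)_+^{1/2}.$$

**Lemma 8.** *Fix $\epsilon\in(0,1/20)$. For all large $n$, every $D$, every $\lambda\ge\epsilon$ and every $\lambda$-Lipschitz $u\ge0$ satisfy*

$$F_D(u)\ge(1-\epsilon)E\big(D\cup\{v>\epsilon\}\big)-\lambda w_n\big(s(D)\sigma(\lambda)+3\sqrt\epsilon\big)-w_n\log^2n .$$

*If $D=\mathcal R$, the last term can be omitted.*

*Proof.* Assume $F_D(u)<\infty$. Constants may depend on $\epsilon$, but all estimates are uniform in $D$, $\lambda$ and $u$. Write $\delta=\|\xi\|_\infty$.

*Case 1: $\lambda\le n^{1/2-3\epsilon}$.* Choose a dyadic $\ell$ with $\ell^2\asymp\log n/(\lambda\sqrt n)$. Lemma 5 applies, and

$$\lambda\ell\to0,\qquad\lambda w_n\log n\to0,\qquad\theta(\ell)=\sigma(\lambda)+o(1),\qquad\delta^2\le C\lambda/\sqrt n=o(\lambda w_n).$$

Let $G$ be the union of the cells that meet $\{v>\epsilon\}$, and let $E'=E(D\cup G)$. Since $\lambda\ell\to0$, we have $v\ge\epsilon/2$ on $G$, and hence $|G\setminus D|\le CE'$. Discarding the nonnegative contribution of the sample points outside $G$ gives

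$$F_D(u)\ge E'-\int_{D\setminus G}uf-\lambda\sum_{Q\subset G}T_Q+\int_Gu\,\xi f.\tag{5}$$

On $D\setminus G$ we have $v\le\epsilon$, so $v\le2\epsilon^2\Phi$ there. The first integral in (5) is therefore at most $2\epsilon^2E'$. By statement 3 of Lemma 5,

$$\lambda\sum_{Q\subset G}T_Q\le\lambda w_n\big(s(D)\sigma(\lambda)+o(1)\big)+o(1)E'.$$

For the last term of (5), let $\chi$ equal $0$ on $[0,1/3]$ and $1$ on $[2/3,\infty)$, and be linear in between. Split $u=h\chi(v)+h(v-\chi(v))$, noting that $\chi(v)$ vanishes off $G$. On $\{1/3<v<2/3\}$ we have $\Phi\ge1/6$, so this set has area at most $CE'$. Thus $\int|\nabla(h\chi(v))|\le C(1+\lambda E')$, and statement 2 of Lemma 5 yields

$$\Big|\int h\chi(v)\,\xi f\Big|\le Cw_n\log n+o(1)E'.\tag{6}$$

Next, $|v-\chi(v)|\le C(\sqrt{\omega(v)}+\omega(v))$ for all $v\ge0$. Therefore

$$\Big|\int_Gh(v-\chi(v))\,\xi f\Big|\le C\delta(\sqrt{E'}+E')\le(\epsilon^2+o(1))E'+o(\lambda w_n).$$

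Substituting these bounds in (5) proves the claim, because $E'\ge E(D\cup\{v>\epsilon\})$.

If $D=\mathcal R$, write $h\chi(v)=h-h(1-\chi(v))$. The second function vanishes outside $\{v<2/3\}$, which now has area at most $CE'$. Statements 2 and 4 of Lemma 5 then improve the right side of (6) to $o(w_n)+o(1)E'$.

*Case 2: $\lambda>n^{1/2-3\epsilon}$.* Choose $\ell\asymp n^{-1/2+4\epsilon}$, and use (5) with $G=\mathcal R$ and $E'=E(\mathcal R)$. Now $\theta(\ell)\to\sqrt{8\epsilon}<3\sqrt\epsilon$, while $\delta\to0$ and $\delta=o(\lambda w_n)$. Since $v\le2+\Phi$, we have $|\int u\,\xi f|\le C\delta(1+E')$. The claim follows from statement 3 of Lemma 5, without the last term. □

**Lemma 9.** *Let $D_n$ be polygonal sets with a bounded number of edges. If $\lambda=\lambda_n\to\infty$ and $\lambda\le n^{1/2-\epsilon}$ for some $\epsilon>0$, then*

$$\Pi_n(D_n)\le(1+o(1))\lambda t_n-\lambda w_ns(D_n)\sigma(\lambda)+\frac{\kappa\operatorname{Per}(D_n)+o(1)}{4\lambda}+w_n\log^2n.\tag{7}$$

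*In particular, suppose $s(D_n)\to s<2\tau$ and $\operatorname{Per}(D_n)\le P$ with $P>0$. Then, with $\gamma=1-s/(2\tau)$,*

$$\Pi_n(D_n)\le(1+o(1))\sqrt{\kappa\gamma Pt_n}\,.\tag{8}$$

*Proof.* Let $d$ be the signed distance to the edges of $D_n$, positive in $D_n$, with $d=+\infty$ if $D_n=\mathcal R$. Set

$$u_0=\operatorname{median}\{0,\ h/2+\lambda d,\ h\}.$$

This function is $(\lambda+C)$-Lipschitz. It equals $h\mathbb 1_{D_n}$ outside the layer $L=\{|d|\le\|h\|_\infty/(2\lambda)\}$, which has area $O(1/\lambda)$. Hence $\int|\nabla u_0|\le C$.

The integrand of $E$ for $u_0$ is $\omega(u_0/h)/(4h)$, which is bounded and vanishes off $L$. The points of $L$ whose nearest boundary point is an endpoint of an edge have area $O(\lambda^{-2})$. Every other point of $L$ lies on the normal through its nearest boundary point $y$. Replacing $h$ by $h(y)$ changes the integrand by $O(1/\lambda)$. Up to $O(\lambda^{-2})$, each normal therefore contributes at most

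$$\int_{|z|\le h(y)/(2\lambda)}\frac1{4h(y)}\,\omega\Big(\frac12+\frac{\lambda z}{h(y)}\Big)dz=\frac\kappa{4\lambda}.$$

So $u_0$ has energy at most $\kappa\operatorname{Per}(D_n)/(4\lambda)+O(\lambda^{-2})$.

Choose a dyadic $\ell$ with $\ell^2\asymp1/(\lambda\sqrt n)$. Then $\lambda\ell\to0$ and $\theta(\ell)=\sigma(\lambda)+o(1)$. The cells meeting $L$ have total area $o(1)$, and on every other cell $u_0$ is $C$-Lipschitz. Statements 2 and 3 of Lemma 5 give

$$\Big|\int u_0\,d(\hat f_n-f)\Big|\le o(\lambda w_n)+Cw_n\log n .$$

On each cell $Q\subset D_n\setminus L$, take a function attaining $T^0_Q$. Extend these by zero and let $\phi$ be their sum. Since $|\phi|\le\ell$, the function $u=u_0-\lambda\phi$ is nonnegative for large $n$. It is $(\lambda+C)$-Lipschitz, because $u_0=h$ on the cells used.

Passing from $u_0$ to $u$ raises the energy by at most $C\lambda^2\ell^2=o(\lambda w_n)$. It lowers the last term of (4) by

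$$\lambda\sum_{Q\subset D_n\setminus L}T_Q^0=\lambda w_n\big(s(D_n)\sigma(\lambda)+o(1)\big).$$

Lemma 7 and $w_n=O(t_n)$ now give (7).

For (8), take $\lambda=\sqrt{\kappa P/(4\gamma t_n)}=O(n^{1/4})$, and note that $w_n\log^2n=o(\sqrt{t_n})$. If $\tau<\infty$, then $\sigma(\lambda)\to1/2$. If $\tau=\infty$, then $\gamma=1$ and we discard the negative term of (7). □

### 3.2 Emergence of the perimeter

We first bound the amount by which any workload can be underestimated. For each finite $\tau'\in(0,\tau)$ and all large $n$, every $D$ of positive area satisfies

$$\Pi_n(D)\ge-w_n\,n^{1/2-(\tau'/s(D))^2}-w_n\log^2n-t_n.\tag{9}$$

Indeed, restricting Lemma 7 to $\lambda\ge1$ raises the infimum by at most $t_n$. For small $\epsilon$, Lemma 8 gives

$$\lambda t_n+F_D(u)\ge\lambda w_n\big(\tau'-s(D)\sigma(\lambda)\big)-w_n\log^2n .$$

The bracket is at least $-1$, and it is negative only if $\lambda<n^{1/2-(\tau'/s(D))^2}$. This proves (9). In particular, $\inf_D\Pi_n(D)\ge-o(1)$.

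The next result shows that neither a fine-scale boundary nor one adapted to the sample can improve on (8).

**Proposition 10.** *Let $D_n$ be arbitrary sets with $s(D_n)\to s<2\tau$, and put $\gamma=1-s/(2\tau)$. The following hold, also along subsequences:*

1. *$\Pi_n(D_n)\ge-o(\sqrt{t_n})$.*
2. *If $\Pi_n(D_n)\le C\sqrt{t_n}$, then $(D_n)$ has a convergent subsequence.*
3. *If $D_n\to D$, then $\liminf\Pi_n(D_n)/\sqrt{t_n}\ge\sqrt{\kappa\gamma\operatorname{Per}(D)}$.*

*Proof.* Fix $\epsilon\in(0,1/20)$ so small that $\gamma_\epsilon=\gamma-\epsilon-4\sqrt\epsilon/\tau>0$. By Lemma 7, for each $n$ we can choose $\lambda\ge1$ and a $\lambda$-Lipschitz $u\ge0$ with $\lambda t_n+F_{D_n}(u)\le\Pi_n(D_n)+2t_n$. Let $E_n=E(D_n\cup\{v>\epsilon\})$.

If $\lambda\ge n^{1/4-\epsilon}$, then $\sigma(\lambda)\le1/2+\epsilon$. Otherwise $\lambda w_n=o(\sqrt{t_n})$. In both cases Lemma 8 gives

$$\Pi_n(D_n)\ge\gamma_\epsilon\lambda t_n+(1-\epsilon)E_n-o(\sqrt{t_n}).\tag{10}$$

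This proves statement 1.

For the other statements we may assume $\Pi_n(D_n)\le C\sqrt{t_n}$, after passing in statement 3 to a subsequence that realizes the lower limit. Then (10) gives $\lambda\le C/\sqrt{t_n}$ and $E_n\le C\sqrt{t_n}$. Define

$$\Psi(v)=\int_0^v\omega(z)\,\mathbb 1(\epsilon<z<1)\,dz,\qquad\kappa_\epsilon=\Psi(1).$$

Where $v<1$ we have $|\nabla v|\le(\lambda+C)/h=2\sqrt f\,(\lambda+C)$. Hence

$$\int|\nabla\Psi(v)|\le2(\lambda+C)\int_{\{\epsilon<v<1\}}\omega(v)\sqrt f\le4\lambda E_n+o(1)\le C.\tag{11}$$

Off $D_n$ we have $\Psi(v)\le\Phi\,\mathbb 1(v>\epsilon)$. On $D_n$ we have $0\le\kappa_\epsilon-\Psi(v)\le(1-v)_+\le\sqrt\Phi$. Since $E_n\to0$, it follows that $\Psi(v)-\kappa_\epsilon\mathbb 1_{D_n}\to0$ in $L^1$.

Theorem 4 and (11) now give statement 2. If $D_n\to D$, they also give $\liminf4\lambda E_n\ge\kappa_\epsilon\operatorname{Per}(D)$. The arithmetic–geometric mean inequality in (10) then yields

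$$\liminf\frac{\Pi_n(D_n)}{\sqrt{t_n}}\ge\sqrt{\gamma_\epsilon(1-\epsilon)\kappa_\epsilon\operatorname{Per}(D)}\,.$$

Let $\epsilon\to0$. □

*Proof of Theorem 6.* Statement 1 follows from (8) and Proposition 10 with $D_n=D$.

For statement 2, letting $\tau'\uparrow\tau$ in (9) gives $\Pi_n(D)\ge-n^{-(\tau/s)^2+o(1)}$. For the reverse inequality, take $\lambda=n^a$ in (7), where $1/4<a<1/2-(\tau/s)^2$. The last two terms of (7) are $o(\lambda w_n)$, so for large $n$,

$$\Pi_n(D)\le\lambda w_n\big(\tau-s\sqrt{1/2-a}+o(1)\big)\le-n^{a-1/2}.$$

Let $a\uparrow1/2-(\tau/s)^2$. □

### 3.3 A variation: the single vehicle

When $D=\mathcal R$ there is no perimeter, and the threshold is different. In our setting, the following supplies the rate in Theorem 5 of [11].

**Theorem 11.** *Let $f$ be positive and Lipschitz on the unit square, and assume (2). With probability one:*

1. *If $\tau<1/\sqrt2$, then $V_n(\mathcal R)=I-n^{-\tau^2+o(1)}$.*
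2. *If $\tau>1/\sqrt2$ and $f$ is not constant, then $t_n/C\le V_n(\mathcal R)-I\le Ct_n$ for large $n$.*

*Proof.* For statement 1, repeat the preceding proof. The layer $L$ is now empty, so the term with denominator $4\lambda$ is absent from (7), and every $a\in(0,1/2-\tau^2)$ may be used.

For statement 2, the choice $u=h$ in Lemma 7 gives the upper bound, by (4) and statement 4 of Lemma 5. For the lower bound, fix $\epsilon<1/20$ with $1/\sqrt2+4\sqrt\epsilon<\tau$ and $2\sqrt2\,\epsilon\le\max h-\min h$. If $\lambda\ge\epsilon$, Lemma 8 gives

$$\lambda t_n+F_{\mathcal R}(u)\ge\lambda\big(t_n-(1/\sqrt2+4\sqrt\epsilon)w_n\big)\ge t_n/C .$$

If $\lambda<\epsilon$, the oscillation of $u$ is at most half that of $h$. Then $|u-h|$ is bounded below on a neighborhood of fixed area of a maximum or minimum point of $h$, so $E(\mathcal R)\ge1/C$. Lemma 8, applied with $\epsilon$ in place of $\lambda$, shows that $F_{\mathcal R}(u)$ is bounded below by a positive constant. □

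## 4 Optimal districts

Fix $m\ge2$. The robust districting problem, with no restriction on shape, is

$$M_n=\inf\Big\{\max_jV_n(D_j)\;:\;(D_1,\dots,D_m)\text{ is a partition of }\mathcal R\Big\}.\tag{12}$$

With the true workloads $A(D_j)$ in place of $V_n(D_j)$, the optimum would be $I/m$. It would be attained by every *balanced* partition, meaning one with $s(D_j)=1/m$ for all $j$. Problem (12) chooses among these by solving

$$S_m=\min\Big\{\sum_{j=1}^m\sqrt{\operatorname{Per}(D_j)}\;:\;(D_1,\dots,D_m)\text{ is balanced}\Big\}.\tag{13}$$

The minimum exists by Theorem 4, and it is positive. We call a sequence of partitions $(D^n_j)$ *nearly optimal* if $\max_jV_n(D_j^n)\le M_n+o(\sqrt{t_n})$.

**Theorem 12.** *Let $f$ be positive and Lipschitz on the unit square, fix $m\ge2$, and assume (2). With probability one:*

1. *If $\tau>1/(2m)$, then*
$$M_n=\frac Im+(1+o(1))\,\frac{S_m}m\sqrt{\kappa\Big(t_n-\frac{w_n}{2m}\Big)}\,.$$
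*Every nearly optimal sequence is precompact, and its limit points minimize (13). Conversely, every minimizer of (13) is the limit of a nearly optimal sequence. Every nearly optimal sequence satisfies $A(D_j^n)<V_n(D_j^n)$ for all $j$ and all large $n$.*

2. *If $\tau<1/(2m)$, then $M_n=I/m-n^{-(m\tau)^2+o(1)}$.*

*Proof.* Suppose first that $\tau>1/(2m)$, and put $\gamma=1-1/(2m\tau)$.

*Upper bound.* Let $(D_j)$ minimize (13), and fix $\eta>0$. Put $p_j=\sqrt{\operatorname{Per}(D_j)+\eta}$, and let $\bar p$ be the average of the $p_j$. We give slightly less work to the districts with longer boundaries, aiming at the workloads

$$b_j^n=\frac Im+(\bar p-p_j)\sqrt{\kappa\gamma t_n},\qquad\sum_jb_j^n=I .$$

Let $B\subset\mathcal R$ be a union of $m$ squares of small side $r$ that meets every $D_j$ in positive area. Then $A(D_j\setminus B)<I/m$ for all $j$. By Theorem 4, there is a polygonal partition $(P_j)$ with

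$$|P_j\triangle D_j|\le r,\qquad\operatorname{Per}(P_j)\le\operatorname{Per}(D_j)+r,\qquad A(P_j\setminus B)<I/m .$$

For large $n$, the numbers $b_j^n-A(P_j\setminus B)$ are positive and sum to $A(B)$. Cut $B$ by $m-1$ vertical lines into pieces with these workloads. Let $D_j^n$ be the union of $P_j\setminus B$ and the $j$th piece.

Then $A(D_j^n)=b_j^n$, and these sets have a bounded number of edges. The added boundary has length at most $(4m+m^2)r$. For small $r$ we therefore have $\operatorname{Per}(D_j^n)\le p_j^2$ and $|D_j^n\triangle D_j|\le\eta$. By (8),

$$\max_jV_n(D_j^n)\le I/m+(\bar p+o(1))\sqrt{\kappa\gamma t_n}\,.$$

Letting $\eta\to0$ slowly with $n$ gives partitions that converge to $(D_j)$ and satisfy this bound with $S_m/m$ in place of $\bar p$.

*Lower bound.* Consider any partitions with $\max_jV_n(D_j^n)\le I/m+C\sqrt{t_n}$. By (9), $A(D_j^n)\le I/m+o(1)$ for every $j$. These workloads sum to $I$, so every share tends to $1/m<2\tau$. Moreover,

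$$\sum_j\Pi_n(D_j^n)\le m\Big(\max_jV_n(D_j^n)-\frac Im\Big).\tag{14}$$

By statement 1 of Proposition 10, each premium is then at most $C\sqrt{t_n}$. By statement 2, the partitions are precompact. Any limit point $(D_j)$ is balanced, and along the corresponding subsequence, statement 3 and (14) give

$$\liminf\frac{\max_jV_n(D_j^n)-I/m}{\sqrt{\kappa\gamma t_n}}\ge\frac1m\sum_j\sqrt{\operatorname{Per}(D_j)}\,.\tag{15}$$

Together with the upper bound, this proves the expansion and both assertions about limits. Every district of a balanced partition has positive perimeter, so precompactness and statement 3 also show that the premiums are eventually positive.

Now suppose $\tau<1/(2m)$. Applying Theorem 6 to a balanced partition into vertical strips gives $M_n\le I/m-n^{-(m\tau)^2+o(1)}$. Conversely, take partitions within $1/n$ of the infimum. As before, all their shares tend to $1/m$. Apply (9) to a district of share at least $1/m$, and let $\tau'\uparrow\tau$. □

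### 4.1 Selecting the radius

The usual rule is to choose the radius so that the ball contains $f$. Under (2), this forces $\tau\ge1$. Indeed, glue the functions attaining $T_Q^0$ at a scale $\ell\asymp n^{-\epsilon}$. Lemma 5 gives

$$\mathcal W(\hat f_n,f)\ge\sum_QT_Q^0=\big(\sqrt{1-2\epsilon}+o(1)\big)w_n$$

for every small $\epsilon>0$. Such radii therefore fall under statement 1 of Theorem 12.

They are also larger than necessary, by a factor approaching $2m$ or more. For any $\tau>1/(2m)$, the robust workloads of nearly optimal districts eventually bound their true workloads, even though the districts were chosen from the same sample. For $\tau<1/(2m)$, the value $M_n$ is eventually below $I/m$, which no partition can achieve.

## 5 Two examples

Let $M_n^{\rm c}$ and $S_m^{\rm c}$ be the infima in (12) and (13) over partitions into convex sets. These include all power diagrams. Limits of convex sets are convex, so for $\tau>1/(2m)$, (15) gives

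$$\liminf_{n\to\infty}\frac{M_n^{\rm c}-I/m}{M_n-I/m}\ge\frac{S_m^{\rm c}}{S_m}\,.$$

**Theorem 13.** *On the unit square:*

1. *The ratio $S_2^{\rm c}/S_2$ is unbounded over positive Lipschitz densities.*
2. *For the uniform density, $\liminf_{m\to\infty}S_m^{\rm c}/S_m>1$.*

### 5.1 A concentrated city

*Proof of statement 1.* Choose $f$ so that the central disk of radius $r$ has share greater than $1/2$. A smaller concentric disk and its complement form a balanced partition, so $S_2\le2\sqrt{2\pi r}$. Two convex districts are separated by a line. If they are balanced, this line meets the central disk, so its length in $\mathcal R$ is at least $1-2r$. Thus $S_2^{\rm c}\ge2\sqrt{1-2r}$. Let $r\to0$. □

### 5.2 A large fleet with uniform demand

The honeycomb minimizes total perimeter [17], but it is not asymptotically optimal for (13). Because the square root is concave, it pays to trim the corners of most districts and give the trimmings to a few vehicles. The trimmings resemble the Plateau borders of a wet foam.

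*Proof of statement 2.* Let $\rho_k=2\sqrt{k\tan(\pi/k)}$, the least perimeter of a $k$-gon of unit area. For the lower bound we follow Fejes Tóth [13]. A balanced convex partition consists of polygons of area $1/m$, with $k_j$ sides, say. At each point where corners meet, their average angle is at most $2\pi/3$. Hence $\pi\sum(k_j-2)\le(2\pi/3)\sum k_j$, that is, $\sum k_j\le6m$.

The power series of $\log(\tan x/x)$ has nonnegative coefficients, so $\sqrt{\rho_k}$ is convex and decreasing in $k$. Omitting the sides that lie on $\partial\mathcal R$, of total length $4$, lowers the sum of square roots by at most $2\sqrt m$. Jensen's inequality gives

$$S_m^{\rm c}\ge\sqrt{\rho_6}\,m^{3/4}-2\sqrt m .$$

For the upper bound, fix a small $r>0$ and tile the plane by regular hexagons of area $1/((1-r^2)m)$. Cut off each corner along the segment joining the points at a fraction $r$ of its two sides. A trimmed hexagon has area $1/m$ and perimeter

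$$\frac{\rho_6\big(1-(2-\sqrt3)r\big)}{\sqrt{(1-r^2)m}}\,.$$

Use as districts the trimmed versions of the $(1-r^2)m-O(\sqrt m)$ hexagons contained in $\mathcal R$. The remainder has area $m'/m$ for an integer $m'=r^2m+O(\sqrt m)$, and its perimeter is $O(r\sqrt m+1)$.

Divide the remainder into $m'$ sets of equal area, first by vertical cuts into at most $\lceil\sqrt{m'}\rceil$ strips, and then by at most $\lceil\sqrt{m'}\rceil$ horizontal cuts within each strip. The cuts have total length $O(\sqrt{m'})$. For large $m$, the perimeters of these $m'$ districts therefore sum to at most $Cr\sqrt m$, with $C$ absolute. By the Cauchy–Schwarz inequality, their square roots sum to at most $Cr^{3/2}m^{3/4}$. Thus

$$\limsup_{m\to\infty}\frac{S_m}{m^{3/4}}\le\sqrt{\rho_6\big(1-(2-\sqrt3)r\big)}+Cr^{3/2},$$

which is less than $\sqrt{\rho_6}$ for small $r$. □

## 6 Conclusions

For positive Lipschitz densities on the square and vanishing radii above the threshold $w_n/(2m)$, Wasserstein robustness supplies its own measure of district compactness. Each district pays for the square root of its boundary length, and the optimal partitions are described in the limit by (13).

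The results are asymptotic, with the fleet fixed as $n\to\infty$, and they give no finite-sample guarantee. We have not treated radii exactly at the thresholds or densities that vanish or jump. Below the threshold we have found the exponent of the error, but not the shapes of the optimal districts.

# Supplement

## A Zero boundary values

**Lemma 14.** *With $\mu_N$ as in Theorem 3, let $Z=\sqrt{N/\log N}\,(\mu_N-dx)$. The supremum of $\int\phi\,dZ$ over 1-Lipschitz $\phi$ converges to $c_*$ in $L^1$. So does the supremum over those $\phi$ that vanish on $\partial\mathcal R$.*

*Proof.* By the Efron–Stein inequality, the supremum of $\int\phi\,dZ$ over a uniformly bounded class has variance $O(1/\log N)$. With Theorem 3, this proves the first assertion. For the second, it remains to bound the mean from below.

Let $q$ be a fixed dyadic square with side $r$ and center $x_q$. Conditioning on the number of points in $q$ and rescaling gives

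$$\sup\Big\{\int_q\phi\,dZ:\operatorname{Lip}\phi\le1,\ |\phi|\le2\Big\}\to c_*r^2\quad\text{in }L^1.\tag{16}$$

Bounded additive constants do not matter here or below, because $Z(q)\to0$ in $L^1$.

Fix a small dyadic $\epsilon$. For $p\in\mathbb R^2$, let $Y_{q,p}$ be the supremum of $\int_q\phi\,dZ$ over 1-Lipschitz $\phi$ satisfying

$$|\phi(x)-p\cdot(x-x_q)|<\epsilon r\quad\text{on the closed square }q.\tag{17}$$

By Rademacher's theorem, every 1-Lipschitz function on $\mathcal R$ satisfies (17) for some pair $(q,p)$, after a constant is added. The condition is open in the uniform norm. By the Arzelà–Ascoli theorem, a finite list of pairs therefore suffices for all such functions.

Let $\phi^*$ attain the unrestricted supremum on $\mathcal R$, with $\phi^*(0)=0$. For each $q$ in the list, apply (16) to all the other squares of the same size. This shows that $\int_q\phi^*\,dZ\ge c_*r^2-o(1)$ in probability. Hence the maximum of $Y_{q,p}/r^2$ over the list is at least $c_*-o(1)$ in probability. Since the variances tend to zero, for each $N$ some pair in the list satisfies $\mathbf EY_{q,p}\ge(c_*-o(1))r^2$.

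Reflection of $q$ through its center shows that $\mathbf EY_{q,-p}=\mathbf EY_{q,p}$. Averaging test functions gives $Y_{q,0}\ge(Y_{q,p}+Y_{q,-p})/2$. Thus $\mathbf EY_{q,0}\ge(c_*-o(1))r^2$.

Now truncate a test function for $Y_{q,0}$ to lie between $\pm\operatorname{dist}(\cdot,\partial q)$. The result is 1-Lipschitz and vanishes on $\partial q$. The change is 2-Lipschitz and is supported on at most $4/\epsilon$ dyadic squares of side $\epsilon r$. By (16), the expected loss is at most $8\epsilon c_*r^2+o(1)$.

All $r^{-2}$ squares of side $r$ have the same expected zero-boundary supremum. Gluing their maximizers shows that the expected zero-boundary supremum on $\mathcal R$ is at least $(1-8\epsilon)c_*-o(1)$. Let $\epsilon\to0$. □

## B Proof of Lemma 5

It suffices to treat each rational $\epsilon>0$ separately.

**Statement 1.** There are $O(n)$ dyadic squares $Q$ with side $r\ge n^{-1/2+\epsilon}$. By Bernstein's inequality, each satisfies $|\hat f_n(Q)-f(Q)|\le Crw_n$ except with probability $O(n^{-4})$. By the Borel–Cantelli lemma, eventually $\|\xi_r\|_\infty\le Cw_n/r$ for all these $r$, up to $r=1$.

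**Statement 2.** Since $\xi_1=0$, we have $\xi_\ell f=\sum_r(\xi_{r/2}-\xi_r)f$, summed over $r=1,1/2,\dots,2\ell$. The term with index $r$ is bounded by $Cw_n/r$ and has integral zero on each cell of side $r$. By the $L^1$ Poincaré inequality on these cells, its integral against $\phi$ is at most $Cw_n\int|\nabla\phi|$ in absolute value. There are $O(\log n)$ terms.

**Statement 3.** Replacing $f$ by $(1+\xi)f$ in the definition of $T_Q^0$ changes it by at most $\ell|\hat f_n(Q)-f(Q)|$. This has mean $O(\ell^2/\sqrt n)=o(\ell^2w_n)$, so for estimates in mean we may treat $T_Q$ and $T_Q^0$ together.

Condition on the number $N$ of sample points in $Q$, and rescale $Q$ to $\mathcal R$. The rescaled points $X_i$ have density $g=(1-\eta)+\eta g'$, where $\eta=C\ell$ and $g'$ is a probability density. Generate them from uniform points $U_i$ by marking each index with probability $\eta$ and redrawing the marked points from $g'$. If $N'$ indices are marked, then

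$$\sum_i(\delta_{X_i}-g)-\sum_i(\delta_{U_i}-1)=\sum_{\rm marked}(\delta_{X_i}-g')-\sum_{\rm marked}(\delta_{U_i}-1)+(N'-\eta N)(g'-1).$$

For any distribution on $\mathcal R$, the expected Wasserstein error of $k$ samples is at most $Ck^{-1/2}\log(1+k)$ [14, Theorem 1]. The supremum of the right side against 1-Lipschitz functions therefore has mean at most $C\sqrt{\eta N}\log(1+N)$. This is $o(\sqrt N)$, since $\eta\le Cn^{-\epsilon}$ and $N\le n$.

By Lemma 14, both cell quantities equal $c_*\ell\sqrt{N\log N}/n$, up to a relative error that tends to zero in conditional mean as $N\to\infty$. The variable $N$ is binomial, with mean $nf(Q)\asymp n\ell^2\ge n^{2\epsilon}$. Also $\ell\sqrt{f(Q)}=(1+o(1))A(Q)$. Hence, uniformly in $Q$ and $\ell$,

$$\mathbf E\,|T_Q-\theta(\ell)w_ns(Q)|=o(\ell^2w_n),$$

and likewise for $T_Q^0$. The two sums in statement 3 thus have mean $o(w_n)$.

Moving one sample point affects at most two cells, and changes either sum by at most $C\ell/n$. By McDiarmid's inequality, a sum exceeds its mean by $n^{-1/2}=o(w_n)$ with probability at most $\exp(-n^{2\epsilon}/C)$. A union bound over $\ell$ and the Borel–Cantelli lemma complete the argument.

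**Statement 4.** The first assertion follows from the law of the iterated logarithm. Let $h_\ell$ be the $f$-weighted average of $h$ on each cell, so that $\int h\,\xi f=\int h_\ell\,d(\hat f_n-f)$. Since $|h_\ell-h|\le C\ell$, Hoeffding's inequality gives $|\int(h_\ell-h)\,d(\hat f_n-f)|\le n^{-1/2}$ except with probability $2\exp(-n^{2\epsilon}/C)$. The second assertion follows from the first, a union bound over $\ell$, and the Borel–Cantelli lemma. □
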